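# The Sample Complexity of Learning from Positive and Imperfect Unlabeled Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study PAC learning from positive and unlabeled examples when the unlabeled examples come from a reference distribution $\mu$ that differs from the distribution $Q$ under which error is measured. If $Q(A)\le \mu(A)^{1/q}/\sigma$ for all events $A$, then $\tilde O(d/(\sigma\varepsilon)^{2q})$ examples of each kind are known to suffice for classes of VC dimension $d$. For $d\ge2$ and fixed confidence, we determine all sufficient pairs of sample sizes, up to factors depending only on $q$. For $\sigma\le1/2$, the least number of positive examples and the number of unlabeled examples that must accompany it have the respective orders
$$
\frac{d\log(1/(\sigma\varepsilon))}{\sigma^q\varepsilon^{q+1}}
\qquad\text{and}\qquad
\frac{d\log(1/(\sigma\varepsilon))}{\sigma^q\varepsilon^{q}}.
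$$
The first logarithm cannot be removed. The second can be traded for additional positive examples, at a rate that we determine. The characterization also covers Cressie–Read balls of every order $k>1$ and every radius, including the classical case $Q=\mu$. It depends on two values of the inverse event-inflation map, one governing the inflation of rare events and the other the erasure of events.

## 1 Introduction

In many classification tasks, only members of the positive class are ever identified. Positive examples alone do not suffice to learn most classes of interest (Natarajan, 1987), while adding unlabeled examples from the test distribution makes every VC class learnable. The available unlabeled data, however, often come from a related population. Lee, Mehrotra and Zampetakis (2025) showed that VC classes remain learnable when the test distribution is smooth with respect to that population. Their bounds leave the optimal sample sizes undetermined, including the exponent of the accuracy parameter.

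We settle this problem by the method of Aigner-Horev, Rosenberg and Weiss (2026), who study distributionally robust learning from fully labeled data. They reduce a distributional constraint to a scalar *event-inflation map*, quantify its sensitivity at each probability scale, and combine this with scale-sensitive VC bounds. Without negative labels, both ends of that map matter. Its behavior near zero determines how small a negative region may be overlooked. Its saturation point determines how much reference mass can look negative without being so.

*Notation.* The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants, and subscripts indicate further permitted dependence. Tildes hide logarithmic factors. Logarithms are natural, and $\vee,\wedge$ denote maximum and minimum. We assume the usual measurability conditions of VC theory, which hold, for example, for countable classes.

### 1.1 Learning from Positive and Imperfect Unlabeled Data: Problem Setup

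A *shift model* is a collection of *admissible* pairs $(Q,\mu)$, each consisting of two distributions on a common measurable space. We require that:

1. every pair $(\mu,\mu)$ is admissible;
2. mixtures of admissible pairs on the same space are admissible;
3. applying one Markov kernel to both members preserves admissibility.

For $y\in[0,1]$, set
$$
\alpha(y):=\min\{z:(\mathrm{Ber}(y),\mathrm{Ber}(z))\text{ is admissible}\},
\qquad \kappa:=1-\alpha(1),
$$
where the minimum is required to be attained. Thus $\alpha(y)$ is the least reference probability that can be inflated to $y$. The model has *order* $q\ge1$ if $\alpha(1)>0$ and
$$
\alpha(ty)\ge t^q\alpha(y)\qquad\text{for all }t,y\in[0,1].
$$

Section 2 verifies these properties for two families.

* *Generalized smoothness*, with $\sigma\in(0,1]$ and $q\ge1$, requires $Q(A)\le\mu(A)^{1/q}/\sigma$ for every event $A$.
* The *Cressie–Read ball*, with $k>1$ and $\rho\ge0$, requires $Q\ll\mu$ and $\mathbb E_\mu[(dQ/d\mu)^k]\le1+k(k-1)\rho$.

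We identify a classifier with its negative region, so a hypothesis class is a family $\mathcal N$ of subsets of $\mathcal X$. An instance consists of an admissible pair $(Q,\mu)$ and a target $N^\star\in\mathcal N$ with $Q(N^\star)<1$. The learner receives $n$ independent *positive examples* from
$$
P:=Q(\,\cdot\mid\mathcal X\setminus N^\star)
$$
and $m$ independent *unlabeled examples* from $\mu$. It outputs a measurable set $\hat N$, which need not belong to $\mathcal N$.

**Definition (Sufficient sample sizes).** Fix a shift model and parameters $d,\varepsilon,\delta$. A pair $(n,m)$ of positive integers is *sufficient* if every class of VC dimension at most $d$ admits a learner that, on every instance, achieves $Q(\hat N\triangle N^\star)\le\varepsilon$ with probability at least $1-\delta$.

### 1.2 Relevant Prior Results

The case $Q=\mu$ goes back to Denis (1998). At fixed confidence, $O(d\varepsilon^{-1}\log(1/\varepsilon))$ examples of each kind suffice (Liu, Lee, Yu and Li, 2002). Mansouri and Ben-David (2025) give an $\Omega(d/\varepsilon)$ lower bound on the number of positive examples.

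The closest work is that of Lee, Mehrotra and Zampetakis (2025). Under generalized smoothness they prove that
$$
n,m=\tilde O\!\left(\frac{d+\log(1/\delta)}{(\sigma\varepsilon)^{2q}}\right)\tag{1}
$$
suffice. By Hölder's inequality, this also covers Cressie–Read balls, with $q=k_\star:=k/(k-1)$. We know of no matching lower bound, and (1) does not approach the classical rate as the shift vanishes.

Aigner-Horev, Rosenberg and Weiss (2026) show that realizable learning from *labeled* reference data, robustly over a Cressie–Read ball, takes $\Theta_k(d/\alpha(\varepsilon))$ examples. Their estimate of the inverse inflation map (their Appendix B.2.2) is
$$
\frac1{\alpha(\varepsilon)}\asymp_k\Psi:=\frac1\varepsilon+\frac{\rho^{1/(k-1)}}{\varepsilon^{k_\star}}.\tag{2}
$$

The earlier bounds for positive–unlabeled learning above, and for PQ learning in Section 4, are quoted from memory and serve only for comparison. No proof relies on them.

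### 1.3 Main Results: Abridged Formulations

Write $\alpha=\alpha(\varepsilon)$ and $\beta=\varepsilon\vee\kappa$, and define
$$
L_1=\log\frac e\alpha,\qquad L_2=\log\frac{e\beta}\alpha,\qquad
n_1=\frac{dL_1}{\alpha},\qquad n_2=\frac{d\beta L_2}{\alpha\varepsilon},
$$
$$
M(n)=\frac d\alpha\left(1+\frac{L_1}{\log(e+n/n_1)}+\frac{L_2}{\log(e+n/n_2)}\right).
$$

**Theorem 1 (Main result: abridged formulation).** For every $q\ge1$ there are $c_q,C_q>0$ such that the following holds for every shift model of order $q$, every $d\ge2$, every $\varepsilon\le10^{-5}$, and $\delta=1/10$.

* If $n\ge C_q(n_1+n_2)$ and $m\ge C_qM(n)$, then $(n,m)$ is sufficient.
* If $(n,m)$ is sufficient, then $n\ge c_q(n_1+n_2)$ and $m\ge c_qM(n)$.

| Model | Previous upper bound on $n$ and $m$ | Least $n$ | Least $m$ at that order of $n$ |
|---|---|---|---|
| $Q=\mu$ | $O\big(\frac d\varepsilon\log\frac1\varepsilon\big)$ | $\Theta\big(\frac d\varepsilon\log\frac1\varepsilon\big)$ | $\Theta\big(\frac d\varepsilon\log\frac1\varepsilon\big)$ |
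| Smoothness, $\sigma\le\frac12$ | $\tilde O\big(\frac d{(\sigma\varepsilon)^{2q}}\big)$ | $\Theta_q\big(\frac{d}{\sigma^q\varepsilon^{q+1}}\log\frac1{\sigma\varepsilon}\big)$ | $\Theta_q\big(\frac d{(\sigma\varepsilon)^q}\log\frac1{\sigma\varepsilon}\big)$ |
| Cressie–Read, fixed $\rho>0$ | $\tilde O\big(\frac d{\varepsilon^{2k_\star}}\big)$ | $\Theta_{k,\rho}\big(\frac d{\varepsilon^{k_\star+1}}\log\frac1\varepsilon\big)$ | $\Theta_{k,\rho}\big(\frac d{\varepsilon^{k_\star}}\log\frac1\varepsilon\big)$ |

*Table 1: Consequences of Theorem 1.*

For $\chi^2$-balls ($k=2$), the previous exponent $4$ becomes $3$ for positive examples and $2$ for unlabeled ones. Uniformly over all Cressie–Read radii $\rho\ge0$, substituting (2) and Lemma 3 gives
$$
n_1+n_2\asymp_k d\,\Psi\left[\log(e\Psi)+\frac{\rho\wedge1}{\varepsilon}\log\Big(e+\frac\rho\varepsilon\Big)\right].
$$
Hence the classical rate persists exactly while $\rho\lesssim_k\varepsilon$.

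In every model, $M(n)\asymp d/\alpha$ once $n\ge(n_1+n_2)/\alpha$. With that many positive examples, the unlabeled sample need only be as large as the labeled sample in robust PAC learning.

#### 1.3.1 Our Approach: An Overview

Event inflation reduces the task to finding a set $\hat N$ with
$$
P(\hat N)\lesssim\varepsilon\qquad\text{and}\qquad\mu(N^\star\setminus\hat N)\lesssim\alpha.\tag{3}
$$
Any hypothesis that avoids the positive sample could be the target, so we must nearly cover each such hypothesis. The saturation point of the map shows that the disputed region has reference mass of order $\beta$. About $\beta/\alpha$ hypotheses should therefore suffice for the cover. Each has $P$-mass $\tilde O(d/n)$, which explains $n_2$.

Uniform convergence over unions of this many hypotheses would cost about $d\beta/\alpha^2$ unlabeled examples. We avoid this cost by building the cover sequentially with multiplicative weights, so that each example is tested against a set chosen before it was drawn. Raising the learning rate trades unlabeled examples for positive ones. A second pass, localized to the first cover, gives the correct logarithm for small shifts.

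All lower bounds come from one construction, in which the target consists of lines over a finite field. The data leave so many lines through each point plausible that the point's label remains hidden.

*Organization.* Section 2 treats the inflation map, and Section 3 states the full upper and lower bounds. Their proofs are in Appendices A and B. Section 4 discusses related techniques and a consequence for selective classification.

## 2 Event Inflation and Deflation

### 2.1 General Shift Models

An event loses probability exactly when its complement gains it. The inflation map therefore controls both directions.

**Lemma 2.** In a shift model of order $q$, let $(Q,\mu)$ be admissible and let $A$ be an event.

(a) For $t,y\in[0,1]$, we have $\alpha(y)\le y$ and $t^q\alpha(y)\le\alpha(ty)\le t\alpha(y)$.

(b) If $t\ge1$ and $\mu(A)\le t\alpha(\varepsilon)$, then $Q(A)\le t\varepsilon$.

(c) $\mu(A)\le\kappa+qQ(A)$.

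(d) If $0\le y\le z\le\kappa$, then $(\mathrm{Ber}(y),\mathrm{Ber}(z))$ is admissible.

Since $Q(A\setminus N^\star)\le P(A)$, part (b) shows that (3) implies error $O(\varepsilon)$. For the same reason, part (c) gives
$$
\mu(A\setminus N^\star)\le\kappa+qP(A)\qquad\text{for every event }A.\tag{4}
$$

### 2.2 Generalized Smoothness and the Cressie–Read Family

**Lemma 3.** Generalized smoothness is a shift model of order $q$, with $\alpha(y)=(\sigma y)^q$ and $\kappa=1-\sigma^q$. The Cressie–Read ball is a shift model of order $k_\star$, with
$$
\kappa=1-(1+k(k-1)\rho)^{-1/(k-1)}\asymp_k\rho\wedge1.
$$

The assertion about the order $k_\star$ is an integrated form of the lower derivative bound of Aigner-Horev, Rosenberg and Weiss. Appendix A gives a direct proof.

## 3 Sample Complexity Analysis

### 3.1 Scale-Sensitive VC Bounds

We use two published results, each with confidence parameter $e^{-d}$. In both, $\mathcal A$ has VC dimension at most $d$, where $d\ge1$. The measure $\nu_j$ is the empirical distribution of $j$ independent draws from $\nu$, and $C$ is universal.

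**Fact A** (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1, with the Sauer–Shelah lemma). With probability at least $1-e^{-d}$, every $A\in\mathcal A$ satisfies
$$
\nu(A)\le2\nu_j(A)+C\tfrac dj\log(e+j/d),\qquad
\nu_j(A)\le2\nu(A)+C\tfrac dj\log(e+j/d).
$$

**Fact B** (Hanneke, 2016, Theorem 2). There is a rule that, given the $j$ draws labeled by any fixed $A^\star\in\mathcal A$, returns a majority vote $F$ of finitely many members of $\mathcal A$. With probability at least $1-e^{-d}$, it satisfies $\nu(F\triangle A^\star)\le Cd/j$. (If $|\mathcal A|\le2$, any consistent member will do.)

**Lemma 4 (Localized VC bound).** Let $\mathcal N$ have VC dimension at most $d$, and fix a measurable set $R$. With probability at least $1-2e^{-d}$ over $n$ draws from $P$, every $N\in\mathcal N$ containing none of the draws satisfies
$$
P(N\cap R)\lesssim\frac dn\log\Big(e+\frac{nP(R)}d\Big).
$$

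### 3.2 Upper Bound

The next lemma covers an unknown member of a class using unlabeled data alone.

**Lemma 5 (Sequential covering).** Let $\mathcal V$ be a nonempty class of subsets of $R$ with VC dimension at most $d$. Let $\gamma,s>0$, $b,B\ge0$ and $\theta\ge e$. Suppose that
$$
P(V)\le\gamma\ \text{ for all }V\in\mathcal V,\qquad
\mu(A)\le b+BP(A)\ \text{ for all measurable }A\subseteq R.
$$
There is a rule, depending only on $\mathcal V,\gamma,s,\theta$, that maps $2m$ draws from $\mu$ to a set $U\subseteq R$ with $P(U)\le s$. For each fixed $V^\star\in\mathcal V$, with probability at least $1-4e^{-d}$,
$$
\mu(V^\star\setminus U)\lesssim
\frac dm\left(1+\frac{\log(e+m\mu(R)/d)}{\log\theta}\right)
+\theta\gamma\Big(\frac bs+B\Big).\tag{5}
$$

At most two applications of this lemma give the upper bound.

**Theorem 6 (Upper bound).** Consider a shift model of order $q$, and let $d\ge1$ and $\varepsilon,\delta\in(0,1)$. Evaluate $n_1,n_2,M$ with $d+\lceil\log(14/\delta)\rceil$ in place of $d$. Then $(n,m)$ is sufficient whenever $n\ge C_q(n_1+n_2)$ and $m\ge C_qM(n)$.

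### 3.3 Lower Bounds

Let $d\ge2$, let $p\ge4096$ be prime, and put $r=\lfloor d/2\rfloor$ and $h=\lceil\log p\rceil$. A *line* in the grid $\{1,\dots,h\}\times\mathbb F_p$ is a set $\{(i,c+c'i):1\le i\le h\}$ with $c,c'\in\mathbb F_p$. Each line meets each column once. Each point lies on $p$ lines, and distinct lines share at most one point.

Let $\mathcal X$ consist of $r$ disjoint grids and one further point, the *anchor*. Let $\mathcal N$ consist of all unions of one line from each grid. Three points of one grid cannot be shattered: if a line contains all three, no line contains exactly two of them. Hence $\mathcal N$ has VC dimension at most $2r\le d$.

For $N\in\mathcal N$, let $Z_N$ be the set of grid points outside $N$. Given $a,b,s>0$ with $a+b\le1$ and $s\le1$, define two distributions:

* $\mu_N$ spreads mass $a$ uniformly on $N$ and mass $b$ uniformly on $Z_N$;
* $P_N$ spreads mass $s$ uniformly on $Z_N$.

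Both place their remaining mass on the anchor. Set
$$
\Lambda=\frac{a(p-1)}b,\qquad
\mathcal L(U,N)=\frac{|N\setminus U|}{|N|}+\frac{|U\cap Z_N|}{|Z_N|}.
$$

**Lemma 7 (Hidden lines).** Let $c_0=1/3000$, and suppose that
$$
\Lambda\ge1,\qquad ns\le c_0\,dp\log p,\qquad ma\log\Lambda\le c_0\,d\log p.
$$
For every possibly randomized rule that maps $n$ draws from $P_N$ and $m$ draws from $\mu_N$ to a set $U$, there is an $N\in\mathcal N$ with $\Pr[\mathcal L(U,N)>1/4]>1/10$.

We apply the lemma at the two reference scales $b\asymp1$ and $b\asymp\kappa$.

**Theorem 8 (Lower bounds).** Consider a shift model of order $q$, and let $d\ge2$, $\varepsilon\le10^{-5}$ and $\delta\le1/10$. Every sufficient pair satisfies $n\gtrsim_q n_1+n_2$ and $m\gtrsim_q M(n)$.

At $\delta=1/10$, the substitution in Theorem 6 changes only constants. Theorems 6 and 8 therefore imply Theorem 1.

## 4 Comparison with Prior Work and the Case of PQ Learning

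Covering suspect regions one hypothesis at a time is the approach of Lee, Mehrotra and Zampetakis (2025). It appears earlier in the Rejectron algorithm of Goldwasser, Kalai, Kalai and Montasser (2020).

Lemma 5 adapts two other ideas. Its finite candidate family comes from running a learner on all labelings of a sample, as in Hopkins, Kane, Lovett and Mahajan (2022). Its multiplicative update acts only on uncovered examples, as in the LearnOrCover algorithm of Gupta, Kehne and Levin (2021).

Hiding a dangerous point among rarely sampled harmless ones is the lower-bound idea of Goldwasser et al. Replacing points by lines produces our logarithms and the tradeoff $M(n)$. The truncated second-moment step is standard in channel resolvability (Han and Verdú, 1993).

Theorem 1 is a worst-case statement over classes of dimension $d\ge2$ at fixed confidence. We do not claim optimal dependence on $\delta$ or computational efficiency. Kullback–Leibler balls of positive radius have no finite order and are not covered.

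### 4.1 The Case of PQ Learning

In the PQ model of Goldwasser et al., $P$ and $\mu$ are arbitrary. The learner receives $n$ draws from $P$, labeled by a target $g^\star$ from a class of VC dimension at most $d$, and $m$ unlabeled draws from $\mu$. It must output a classifier $g$ and a rejection set $U$ with
$$
P(U)\le\varepsilon,\qquad\mu(\{g\ne g^\star\}\setminus U)\le\varepsilon.
$$
They show that $n=m=\tilde O(d/\varepsilon^2)$ suffices and that $\Omega(d/\varepsilon^2)$ examples are necessary. Our lemmas close the logarithmic gap and reduce $m$.

**Corollary 9.** Let $d\ge2$ and $\varepsilon\le10^{-6}$. For PQ learning with confidence $9/10$, it suffices to have $n=O(d\varepsilon^{-2}\log(1/\varepsilon))$ and $m=O(d\varepsilon^{-1}\log(1/\varepsilon))$. For some class, $n=\Omega(d\varepsilon^{-2}\log(1/\varepsilon))$ is necessary regardless of $m$.

## Appendix A. Supplementary Material for Section 2

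### A.1 Proof of Lemma 2

(a) Identical pairs are admissible, so $\alpha(y)\le y$. Mixing $(\mathrm{Ber}(y),\mathrm{Ber}(\alpha(y)))$ with $(\mathrm{Ber}(0),\mathrm{Ber}(0))$ gives $\alpha(ty)\le t\alpha(y)$. The remaining inequality is the definition of order. In particular, $\alpha(y)\ge y^q\alpha(1)>0$ for $y>0$.

(b) Applying the map $\mathbf 1_A$ to both measures gives $\mu(A)\ge\alpha(Q(A))$. If $Q(A)>t\varepsilon$, then (a) yields $\mu(A)\ge(Q(A)/\varepsilon)\,\alpha(\varepsilon)>t\alpha(\varepsilon)$.

(c) The same observation for the complement of $A$, followed by Bernoulli's inequality, gives
$$
1-\mu(A)\ge\alpha(1-Q(A))\ge(1-Q(A))^q(1-\kappa)\ge1-\kappa-qQ(A).
$$

(d) Exchanging the two outcomes in $(\mathrm{Ber}(1),\mathrm{Ber}(1-\kappa))$ shows that $(\mathrm{Ber}(0),\mathrm{Ber}(\kappa))$ is admissible. Mixing with $(\mathrm{Ber}(0),\mathrm{Ber}(0))$ gives $(\mathrm{Ber}(0),\mathrm{Ber}(z))$. Mixing that pair with $(\mathrm{Ber}(z),\mathrm{Ber}(z))$ gives the claim. ∎

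### A.2 Proof of Lemma 3

*Generalized smoothness.* The function $\varphi(z)=z^{1/q}/\sigma$ is concave, and $\varphi(z)\ge z$ on $[0,1]$. This gives the first two axioms. For measurable $g:\mathcal X\to[0,1]$, Jensen's inequality gives
$$
\int g\,dQ=\int_0^1Q(g>u)\,du\le\int_0^1\varphi(\mu(g>u))\,du\le\varphi\Big(\int g\,d\mu\Big),
$$
which is the third axiom. For a Bernoulli pair, the event $\{1\}$ forces $z\ge(\sigma y)^q$. At equality we have $z\le y$, so the constraint for $\{0\}$ also holds. Thus $\alpha(y)=(\sigma y)^q$.

*Cressie–Read balls.* The axioms follow from joint convexity and data processing for $f$-divergences. For $0<z\le y$, a Bernoulli pair is admissible exactly when
$$
y^kz^{1-k}+(1-y)^k(1-z)^{1-k}\le1+k(k-1)\rho,\tag{6}
$$
where the second term is zero if $y=1$. The left side is continuous in $z\in(0,y]$ and diverges as $z\downarrow0$. Hence the minimum defining $\alpha(y)$ is attained, and $y=1$ gives the formula for $\kappa$.

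Put $q=k_\star$. Let $y>0$, $z=\alpha(y)$ and $1\le t\le1/y$. We must show that $\alpha(ty)\le t^qz$. This is immediate if $t^qz\ge ty$.

Otherwise, $u^qz<uy$ for all $u\in[1,t]$. Along the path $u\mapsto(uy,u^qz)$, the first term of (6) is constant because $q(k-1)=k$. For $uy<1$, the logarithm of the second term has derivative
$$
\frac ku\left(\frac{u^qz}{1-u^qz}-\frac{uy}{1-uy}\right)\le0.
$$
Thus $(ty,t^qz)$ satisfies (6). ∎

## Appendix B. Supplementary Material for Sections 3 and 4

### B.1 Proof of Lemma 4: Localized VC Bound

Put $\pi=P(R)$. If $n\pi\le8d$, then $P(N\cap R)\le8d/n$ for every $N$.

Otherwise, Chernoff's bound shows that at least $j=\lceil n\pi/2\rceil$ draws fall in $R$, except with probability $e^{-n\pi/8}\le e^{-d}$. Given their indices, these draws are independent with law $P(\cdot\mid R)$. Apply Fact A to the first $j$ of them. Every $N$ avoiding the sample then has $P(N\mid R)\lesssim(d/j)\log(e+j/d)$. Multiply by $\pi$ and use $n\pi/2\le j\le n\pi$. ∎

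### B.2 Proof of Lemma 5: Sequential Covering

*Candidates.* Run the rule of Fact B on every labeling of the first $m$ draws that is induced by $\mathcal V$. Let $\mathcal F$ be the family of outputs. The indicator of a majority vote is at most twice the average indicator of its voters. Hence every $F\in\mathcal F$ satisfies $F\subseteq R$ and $P(F)\le2\gamma$.

Let $J$ count the draws in $R$ among the first $m$. Since $\mathbb Ee^J\le e^{2m\mu(R)}$, we have $J\le2m\mu(R)+d$ except with probability $e^{-d}$. The Sauer–Shelah lemma gives $|\mathcal F|\le(e+eJ/d)^d$. Let $F^\star$ be the output for the labeling induced by $V^\star$. With probability at least $1-2e^{-d}$,
$$
\log|\mathcal F|\lesssim d\log(e+m\mu(R)/d),\qquad
\mu(V^\star\setminus F^\star)\lesssim d/m.\tag{7}
$$
Condition on the first $m$ draws, and call the remaining draws $x_1,\dots,x_m$.

*The cover.* Set $\tau=2m\gamma/s$ and $G_0\equiv0$, and write $\Phi_t=\sum_{F\in\mathcal F}\theta^{G_t(F)}$. For $t=1,\dots,m$, define
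$$
w_t=\frac1{\Phi_{t-1}}\sum_{F\in\mathcal F}\theta^{G_{t-1}(F)}\mathbf 1_F,\qquad
W_t=\sum_{j\le t}w_j,\qquad U_t=\{W_t>\tau\},
$$
$$
G_t(F)=G_{t-1}(F)+\mathbf 1[x_t\in F\setminus U_t].
$$
Both $w_t$ and $U_t$ are determined before $x_t$ is drawn, and the sets $U_t$ increase with $t$. Output $U=U_m\subseteq R$. Since $\int W_m\,dP\le2m\gamma$, Markov's inequality gives $P(U)\le s$.

*Total uncovered weight.* Put $\pi_t=\int_{\mathcal X\setminus U_t}w_t\,d\mu$. Pointwise,
$$
\sum_t w_t\,\mathbf 1[W_t\le\tau]\le\tau\wedge W_m.
$$
For $u\ge0$, the set $\{W_m>u\}$ lies in $R$. Therefore
$$
\sum_t\pi_t\le\int_0^\tau\mu(W_m>u)\,du
\le\tau b+B\int W_m\,dP\le2m\gamma\Big(\frac bs+B\Big).\tag{8}
$$

*Two supermartingales.* The update gives
$$
\Phi_t=\Phi_{t-1}\big(1+(\theta-1)w_t(x_t)\mathbf 1[x_t\notin U_t]\big).
$$
The factor in parentheses has conditional mean $1+(\theta-1)\pi_t\le e^{\theta\pi_t}$. Thus $\Phi_t\exp(-\theta\sum_{j\le t}\pi_j)$ is a nonnegative supermartingale starting at $|\mathcal F|$. Except with probability $e^{-d}$,
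$$
G_m(F^\star)\log\theta\le\log\Phi_m\le\log|\mathcal F|+\theta\sum_t\pi_t+d.\tag{9}
$$

Next put $\xi_t=\mu(F^\star\setminus U_t)$. The increment of $G_t(F^\star)$ is conditionally Bernoulli with mean $\xi_t$, and $1-(1-e^{-1})\xi_t\le e^{-\xi_t/2}$. Hence $\exp(\frac12\sum_{j\le t}\xi_j-G_t(F^\star))$ is a supermartingale starting at $1$. Since $\xi_t\ge\xi_m$, except with probability $e^{-d}$ we have $m\xi_m/2\le G_m(F^\star)+d$.

Combining this with (8), (9) and $\log\theta\ge1$ gives
$$
\mu(F^\star\setminus U)\le\frac{2\log|\mathcal F|}{m\log\theta}+4\theta\gamma\Big(\frac bs+B\Big)+\frac{4d}m.
$$
Together with (7), this proves (5). ∎

### B.3 Proof of Theorem 6: Upper Bound

In this proof, constants may depend on $q$, and $d$ denotes the enlarged dimension, so that $14e^{-d}\le\delta$.

Assume $n\ge n_1\vee n_2$. We establish (3) using $2n$ positive examples and $O(M(n))$ unlabeled ones. This is enough: by Lemma 2(a), dividing $\varepsilon$ and $n$ by constants changes $n_1$, $n_2$ and $M(n)$ only by constant factors.

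For $i=1,2$, set
$$
\theta_i=e\min\{\sqrt{n/n_i},\,e^{L_i}\},\qquad
m_i=\Big\lceil\frac{dL_i}{\alpha\log\theta_i}\Big\rceil.
$$
Since $\alpha\le\varepsilon\le\beta$, we have $L_i\ge1$. It follows that
$$
1\le\log\theta_i\le2L_i,\qquad n\ge(\theta_i/e)^2n_i,\qquad
\frac d{2\alpha}\le m_i\le\frac{2dL_i}\alpha.\tag{10}
$$
Also $\log\theta_i\asymp L_i\wedge\log(e+n/n_i)$, so $m_1+m_2\asymp M(n)$.

Each step below uses fresh unlabeled examples and is analyzed conditionally on the success of the preceding steps.

*Step 0: an initial hypothesis.* Let $\mathcal V$ consist of the hypotheses that avoid the first $n$ positive examples. Almost surely $N^\star\in\mathcal V$. By Lemma 4, all members of $\mathcal V$ have $P$-mass at most
$$
\gamma_1:=C\frac dn\log(e+n/d)
\lesssim\frac{\alpha}{\theta_1^2L_1}\log\Big(e+\frac{\theta_1^2L_1}\alpha\Big)
\lesssim\frac\alpha{\theta_1^2}.
$$
Here we used (10) and the fact that $x\mapsto\log(e+x)/x$ is decreasing.

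Choose $N_0\in\mathcal V$ containing as many as possible of $m_1$ unlabeled examples. Then $\mu_{m_1}(N^\star\setminus N_0)\le\mu_{m_1}(N_0\setminus N^\star)$. The classes $\{N^\star\setminus N\}_{N\in\mathcal N}$ and $\{N\setminus N^\star\}_{N\in\mathcal N}$ have VC dimension at most $d$. Applying Fact A to both, and then (4), gives
$$
\mu(N^\star\setminus N_0)\lesssim\mu(N_0\setminus N^\star)+\frac{dL_1}{m_1}
\lesssim b_1,\qquad\text{where } b_1:=\kappa+\alpha\log\theta_1.
$$
Using (4) again, we obtain
$$
\mu(A)\le Cb_1+qP(A)\qquad\text{for all measurable }A\subseteq\mathcal X\setminus N_0.\tag{11}
$$

*Step 1: a coarse cover.* Apply Lemma 5 to $\{N\setminus N_0:N\in\mathcal V\}$ with $R=\mathcal X\setminus N_0$, parameters $m_1,\theta_1,\gamma_1$, and $s=b_1/\theta_1$. Its hypothesis on $\mu$ is (11).

The first term in (5) is $O(\alpha)$ by the choice of $m_1$. The second is $O(\theta_1^2\gamma_1)=O(\alpha)$. The output $U_1$ therefore satisfies
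$$
\mu\big(N^\star\setminus(N_0\cup U_1)\big)\lesssim\alpha,\qquad
P(U_1)\le b_1/\theta_1,\qquad\mu(U_1)\lesssim b_1,\tag{12}
$$
where the last bound follows from (11).

If $\kappa\le\theta_1\varepsilon$, then $b_1/\theta_1\le\varepsilon+\alpha\le2\varepsilon$. Since $P(N_0)\le\gamma_1\lesssim\varepsilon$, the set $\hat N=N_0\cup U_1$ satisfies (3), and we stop.

*Step 2: a localized cover.* Otherwise $\kappa>\theta_1\varepsilon$. Then $\beta=\kappa$ and $\alpha\log\theta_1\le\varepsilon\theta_1<\beta$, so $b_1\le2\beta$. By (12), $P(U_1)\le\beta$ and $\mu(U_1)\lesssim\beta$.

Let $\mathcal V'$ consist of the sets $N\cap U_1$ for which $N\in\mathcal N$ avoids the other $n$ positive examples. By Lemma 4, all its members have $P$-mass at most
$$
\gamma_2:=C\frac dn\log\Big(e+\frac{n\beta}d\Big)
\lesssim\frac{\alpha\varepsilon}{\theta_2^2\beta L_2}\log\Big(e+\frac{\theta_2^2L_2\beta^2}{\alpha\varepsilon}\Big)
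\lesssim\frac{\alpha\varepsilon}{\theta_2^2\beta}.
$$
These inequalities use (10) and $\beta^2/(\alpha\varepsilon)\le(\beta/\alpha)^2\le e^{2L_2}$.

Apply Lemma 5 to $\mathcal V'$ with $R=U_1$, parameters $m_2,\theta_2,\gamma_2$, and $s=\varepsilon$, $b=\mu(U_1)$, $B=0$. We have $\log(e+m_2\mu(U_1)/d)\lesssim L_2$, so both terms in (5) are $O(\alpha)$. The output $U_2$ satisfies
$$
P(U_2)\le\varepsilon,\qquad\mu\big((N^\star\cap U_1)\setminus U_2\big)\lesssim\alpha.
$$
Together with (12), this proves (3) for $\hat N=N_0\cup U_2$.

We invoked each of Lemma 4, Fact A and Lemma 5 at most twice. The total failure probability is at most $(4+2+8)e^{-d}\le\delta$. ∎

### B.4 Proof of Lemma 7: Hidden Lines

Choose $N$ uniformly from $\mathcal N$. We first let the two sample sizes be independent Poisson variables with means $8n$ and $8m$. The counts of positive and unlabeled examples at the points of $\mathcal X$ are then a sufficient statistic. Given $N$, they are independent Poisson variables. Their means are $(0,u)$ at points of $N$ and $(w,v)$ at points of $Z_N$, where
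$$
w=\frac{8ns}{rh(p-1)},\qquad u=\frac{8ma}{rh},\qquad v=\frac u\Lambda.
$$
Since $r\ge d/3$ and $h\ge\log p$, the hypotheses give
$$
\eta:=w+u\log\Lambda\le48c_0+24c_0=0.024.
$$

*The label of one point is hidden.* Fix a grid. Let $\Pi_0$ be the product law under which all its points have means $(w,v)$. For a point $x$ of this grid, let $\Pi_x$ be the law of the grid's counts given $x\in N$. We claim that
$$
\mathrm{TV}(\Pi_x,\Pi_0)\le1/4.\tag{13}
$$

Under both laws, the counts at $x$ are independent of the other counts. Their contribution to the distance is at most $w+(u-v)\le\eta$, because $1-1/\Lambda\le\log\Lambda$.

The likelihood ratio of the other counts is $Y=p^{-1}\sum_{\ell\ni x}\lambda_\ell$, where the sum is over lines and
$$
\lambda_\ell=\prod_{y\in\ell\setminus\{x\}}e^{w}\,\mathbf 1[\text{no positive example at }y]\;e^{-(u-v)}\Lambda^{J_y}.
$$
Here $J_y$ is the unlabeled count at $y$. The lines through $x$ are otherwise disjoint. Under $\Pi_0$, the $\lambda_\ell$ are therefore independent and identically distributed with mean one.

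Define $Y'=p^{-1}\sum_{\ell\ni x}\lambda_\ell\mathbf 1[\lambda_\ell\le\sqrt p\,]$. Then $Y'\le Y$ and $\mathrm{Var}_0(Y')\le p^{-1/2}$. By a change of measure, $1-\mathbb E_0Y'$ is the probability that $\lambda_\ell>\sqrt p$ when $\ell$ is the chosen line. Moreover,
$$
\log\lambda_\ell\le hw+\log\Lambda\sum_{y\in\ell\setminus\{x\}}J_y.
$$
The right side is nonnegative, and its mean is at most $h\eta$ when $\ell$ is chosen. Markov's inequality gives $1-\mathbb E_0Y'\le2h\eta/\log p\le4\eta$. The other counts thus contribute
$$
\mathbb E_0(1-Y)_+\le(1-\mathbb E_0Y')+\sqrt{\mathrm{Var}_0(Y')}\le4\eta+p^{-1/4}.
$$
Since $5\eta+p^{-1/4}\le0.12+0.125$, the claim (13) follows.

*From points to loss.* Given $x\notin N$, the grid's law is a mixture of the laws $\Pi_{x'}$ over the other points $x'$ in the column of $x$. The counts outside this grid are independent of its line and its counts. By (13), the laws of the full data given $x\in N$ and given $x\notin N$ are within total variation distance $1/2$. Since $\Pr[x\in N]=1/p$, summing over all $rhp$ grid points gives
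$$
\mathbb E\mathcal L(U,N)=\frac1{rhp}\sum_x\Big(\Pr[x\notin U\mid x\in N]+\Pr[x\in U\mid x\notin N]\Big)\ge\frac12.
$$
As $\mathcal L\le2$, it follows that $\Pr[\mathcal L>1/4]\ge1/7$ for every rule.

*Fixed sample sizes.* For $j\ge1$, Chernoff's bound gives $\Pr[\mathrm{Poi}(8j)<j]\le e^{-8j}(8e)^j<0.01$. A rule for sample sizes $(n,m)$ can thus be run on the Poisson samples except with probability $0.02$. Its probability of $\mathcal L>1/4$, averaged over $N$, is at least $1/7-0.02>1/10$. ∎

### B.5 Proof of Theorem 8: Lower Bounds

Constants may again depend on $q$. Put $a=\alpha(8\varepsilon)/2$. By Lemma 2(a), $a\asymp\alpha$ and $a\le4\varepsilon$.

*Admissible instances.* Suppose that $y\ge4\varepsilon$ and that $(\mathrm{Ber}(2y),\mathrm{Ber}(2b))$ is admissible. Let $Q_N$ spread mass $4\varepsilon$ uniformly on $N$ and mass $y$ uniformly on $Z_N$, with the rest on the anchor. Then $(Q_N,\mu_N)$ is the average of two admissible pairs:

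* the image of $(\mathrm{Ber}(8\varepsilon),\mathrm{Ber}(2a))$ under the kernel sending $1$ to a uniform point of $N$ and $0$ to the anchor;
* the image of $(\mathrm{Ber}(2y),\mathrm{Ber}(2b))$ under the kernel sending $1$ to a uniform point of $Z_N$ and $0$ to the anchor.

It is therefore admissible. With target $N$, positive examples have law $P_N$ with $s=y/(1-4\varepsilon)$. Also $Q_N(U\triangle N)\ge4\varepsilon\mathcal L(U,N)$. Hence a sufficient pair $(n,m)$ cannot satisfy all the hypotheses of Lemma 7.

*The two scales.* We use the following choices, each for any $b\in[\bar b/4,\bar b]$.

* For $i=1$, take $\bar b=1/2$ and $y=b$. The two Bernoulli laws are identical.
* For $i=2$, assuming $\kappa\ge10^5\varepsilon$, take $\bar b=\kappa/2$ and $y=4\varepsilon$. The Bernoulli pair is admissible by Lemma 2(d).

In both cases, $K:=\bar b/a$ satisfies
$$
K\ge12500,\qquad\log K\asymp L_i,\qquad\frac{dK\log K}s\asymp n_i.\tag{14}
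$$

*Positive examples.* By Bertrand's postulate, choose a prime $p\in(K/2,K]$. Set $b=a(p-1)$, which lies in $[\bar b/4,\bar b]$. Then $\Lambda=1$, so the condition on $m$ in Lemma 7 holds for every $m$. A sufficient pair must therefore have $n>c_0dp\log p/s\gtrsim n_i$.

*Unlabeled examples.* Now take $b=\bar b$ and $x=C'K(e+n/n_i)$. By (14), we can choose $C'=C'(q)\ge1$ so that $ns\le c_0dx\log x$. Choose a prime $p\in(x,2x]$. The condition on $n$ in Lemma 7 holds, and
$$
1<\Lambda=\frac{p-1}K\le2C'(e+n/n_i).
$$
The condition on $m$ must therefore fail. Since $\log p\ge\log K+\log(e+n/n_i)$, we obtain
$$
m>\frac{c_0d\log p}{a\log\Lambda}\gtrsim\frac d\alpha\left(1+\frac{L_i}{\log(e+n/n_i)}\right).
$$

Finally, suppose that $\kappa<10^5\varepsilon$. Then $\beta\lesssim\varepsilon$ and $L_2\le L_1$, so $n_2\lesssim n_1$. Both bounds for $i=2$ then follow from those for $i=1$. ∎

### B.6 Proof of Corollary 9

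*Upper bound.* Replace $d$ by $d+4$. Let $g$ be a hypothesis consistent with the labeled sample. Let $\mathcal V$ consist of the sets $\{g'\ne g\}$, where $g'$ ranges over consistent hypotheses. This class has VC dimension at most $d$ and contains $\{g^\star\ne g\}$.

By Fact A and the triangle inequality, all its members have $P$-mass at most $\gamma=C(d/n)\log(e+n/d)$. Apply Lemma 5 with $R=\mathcal X$, $b=1$, $B=0$, $\theta=e$ and $s=\varepsilon$. For the stated sample sizes with large enough constants, the bound (5) is at most $\varepsilon$. The failure probability is at most $5e^{-d}<1/10$.

*Lower bound.* Use the construction of Section 3.3 with $a=s=16\varepsilon$. Choose a prime $p\in(1/(64\varepsilon),1/(32\varepsilon)]$, and set $b=a(p-1)\in[1/8,1/2]$, so that $\Lambda=1$. All training labels are positive and hence carry no information.

Let $U'$ be the set of points that the learner rejects or labels negative. Whenever the learner succeeds,
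$$
\mathcal L(U',N)\le\frac\varepsilon a+\frac\varepsilon s+\frac\varepsilon b\le\frac14.
$$
Lemma 7 therefore forces $n>c_0dp\log p/s\gtrsim d\varepsilon^{-2}\log(1/\varepsilon)$. ∎
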